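# The critical temperature for sequential prediction of stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Györfi and Lugosi predict a stationary ergodic sequence bounded by $B$ with an exponentially weighted average of partitioning estimates, at temperature $c=8B^2$. We determine how far this constant can be lowered. For every $c\ge 2B^2$, the average squared error still converges almost surely to that of the Bayes predictor. For every $c<2B^2$, we construct a process on which this convergence fails almost surely. The construction works for dyadic partitions and any prior whose weights on the first-order estimates decay subexponentially in the number of cells. All polynomial and geometric priors are of this kind.

## 1 Introduction

Let $\{Y_t\}_{-\infty}^{\infty}$ be a stationary ergodic process with values in $[-B,B]$. A prediction strategy $g$ forms a guess $g_t=g_t(Y_1^{t-1})$ of $Y_t$ at each time $t\ge1$, and is judged by

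$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .$$

Write $\mu_t=\mathbf E\{Y_t|Y_{-\infty}^{t-1}\}$ for the Bayes predictor and $L^*=\mathbf E(Y_0-\mu_0)^2$ for its risk. By a theorem of Algoet [2], $\liminf_n L_n(g)\ge L^*$ almost surely.

**Definition 1** *A strategy $g$ is* universal *if $L_n(g)\to L^*$ almost surely for every stationary ergodic process with values in $[-B,B]$.*

Universal strategies go back to Algoet [1] and Morvai, Yakowitz, and Györfi [14]. Györfi and Lugosi [7] gave a much simpler one. It averages partitioning estimates $h^{(k,\ell)}$ of order $k$ and resolution $\ell$, with weights proportional to $q_{k,\ell}\exp(-\text{cumulative loss}/c)$. We call $q$ the prior and $c$ the temperature. For related strategies see Nobel [15], Györfi and Ottucsák [9], and Biau, Bleakley, Györfi, and Ottucsák [3].

A lower temperature moves the weight faster toward estimates that have done well, so one would like to know how low it may be. The value $c=8B^2$ in [7] comes from a concavity argument for individual sequences, see Kivinen and Warmuth [11], and that argument allows nothing smaller. Vovk's aggregating algorithm [16] works at $2B^2$, but it does not predict with the weighted average. One might even expect every $c>0$ to work for ergodic data, since the loss of each estimate converges and the limits approach $L^*$.

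We show that there is a threshold. For dyadic partitions and any positive prior with $\ln(1/q_{1,\ell})=o(2^\ell)$,

$$\text{the strategy of [7] is universal if and only if } c\ge 2B^2 .$$

The main contribution is the counterexample for $c<2B^2$.

The closest earlier results concern independent data. Lecué and Mendelson [12] showed that exponential weighting of a finite dictionary can have a suboptimal rate at small constant temperatures, but not when the dictionary contains the regression function. Høgsgaard, Rebeschini, and Wegel [10] proved that the rate is optimal in expectation at large constant temperatures. These are statements about rates, and they leave a gap between the two constants.

Inconsistency of Bayesian mixtures under misspecification was proved by Grünwald and Langford [5], and exhibited for squared loss by Grünwald and van Ommen [6]. We borrow from [5] the idea that a predictor which was merely lucky may capture the weight. There the predictors are designed for the purpose, their relevant number is exponential in the sample size, and the argument needs a prior with a polynomial tail. Here the predictors are the given partitioning estimates, the prior may decay much faster than geometrically, and the failure reaches the exact critical constant.

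Section 2 proves universality for $c\ge 2B^2$. Section 3 states the lower bound and analyzes the finite experiment on which it rests. Section 4 embeds these experiments in a single ergodic process.

## 2 Universal prediction at temperature $2B^2$

We first recall the strategy. Let $\mathcal P_1,\mathcal P_2,\ldots$ be finite partitions of $\mathbb R$, and let $G_\ell$ replace each term of a string by its cell in $\mathcal P_\ell$. For $k,\ell\ge1$, the forecast $h_t^{(k,\ell)}$ is the average of those $Y_i$, $k<i<t$, for which $G_\ell(Y_{i-k}^{i-1})=G_\ell(Y_{t-k}^{t-1})$. It is $0$ if there is no such $i$. Given positive numbers $q_{k,\ell}$ with sum one, put

$$w_{t,k,\ell}=q_{k,\ell}\,e^{-(t-1)L_{t-1}(h^{(k,\ell)})/c},\qquad g_t=\frac{\sum_{k,\ell}w_{t,k,\ell}\,h_t^{(k,\ell)}}{\sum_{k,\ell}w_{t,k,\ell}} . \tag{1}$$

The positive result does not depend on the form of the elementary predictors.

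**Theorem 1** *Let $\{Y_t\}$ be stationary and ergodic with values in $[-B,B]$. Let $h^{(k,\ell)}$ be any strategies with values in $[-B,B]$ such that*

$$\inf_{k,\ell}\limsup_{n\to\infty}L_n(h^{(k,\ell)})=L^*\quad\text{almost surely.} \tag{2}$$

*If $c\ge2B^2$, then the strategy (1) satisfies $L_n(g)\to L^*$ almost surely.*

The following fact, used in both directions, is contained in the proof of Corollary 1 of [7].

**Lemma 1** *For every strategy $g$ with values in $[-B,B]$,*

$$L_n(g)-\frac1n\sum_{t=1}^n(g_t-\mu_t)^2\to L^*\quad\text{almost surely.}$$

**Proof.** The left side is the average of $(Y_t-\mu_t)^2+2(Y_t-\mu_t)(\mu_t-g_t)$. Apply the ergodic theorem to the first term, and the strong law for bounded martingale differences to the second. $\square$

The supermartingale below is a standard tool, see Zhang [17] and van Erven et al. [4]. To include the endpoint $c=2B^2$ we use a strict form of Hoeffding's lemma.

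**Proof of Theorem 1.** By scaling, let $B=1$. Enumerate the pairs $(k,\ell)$ by a single index $i$. Let $v_{t,i}$ be the normalized weights, and put $\Delta_{t,i}=h_t^{(i)}-\mu_t$. Define

$$U_n=\sum_i q_i\exp\Big(-\frac1c\sum_{t=1}^n\big[(Y_t-h_t^{(i)})^2-(Y_t-\mu_t)^2\big]\Big).$$

By (2) and the ergodic theorem, $\liminf_n n^{-1}\ln U_n\ge0$ almost surely. Also,

$$U_t/U_{t-1}=\sum_i v_{t,i}\exp\big([2\Delta_{t,i}(Y_t-\mu_t)-\Delta_{t,i}^2]/c\big).$$

If $Y\in[-1,1]$ has mean $\mu$, convexity gives

$$\ln\mathbf E e^{\lambda(Y-\mu)}\le\psi(\lambda,\mu):=\ln(\cosh\lambda+\mu\sinh\lambda)-\lambda\mu .$$

For $|\mu|=1$ we have $\psi=0$. Otherwise $\psi$ and $\partial_\lambda\psi$ vanish at $\lambda=0$, and $\partial^2_\lambda\psi=1-\tanh^2(\lambda+\operatorname{artanh}\mu)$. Hence $\psi(\lambda,\mu)<\lambda^2/2$ whenever $\lambda\ne0$. As $c\ge2$, this gives $\psi(2\Delta/c,\mu)<\Delta^2/c$ for $\Delta\neq0$.

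Fix $\epsilon\in(0,1)$, and let $V_t$ be the sum of the $v_{t,i}$ over all $i$ with $|\Delta_{t,i}|\ge\epsilon$. The set $\{\epsilon\le|\Delta|\le2,\ |\mu|\le1\}$ is compact, so for some $\alpha>0$,

$$\mathbf E\{U_t|Y_{-\infty}^{t-1}\}\le U_{t-1}(1-\alpha V_t)\le U_{t-1}e^{-\alpha V_t}.$$

Thus $U_n\exp(\alpha\sum_{t\le n}V_t)$ is a nonnegative supermartingale, and is almost surely bounded. It follows that $n^{-1}\sum_{t\le n}V_t\to0$. Since $(g_t-\mu_t)^2\le\epsilon^2+4V_t$ and $\epsilon$ is arbitrary, Lemma 1 completes the proof. $\square$

Condition (2) is established in the proof of Theorem 1 of [7] for nested partitions whose cell diameters tend to zero uniformly on bounded sets. It is established in the proof of Theorem 2 of [7] for the truncated generalized linear estimates defined there.

**Corollary 1** *Theorems 1 and 2 of [7] remain true with any $c\ge2B^2$ in place of $c=8B^2$.*

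## 3 Failure of partitioning estimates below $2B^2$

The *dyadic partition* $\mathcal P_\ell$ consists of the intervals $[iB2^{-\ell},(i+1)B2^{-\ell})$, $i\in\mathbb Z$, contained in $[-2^\ell B,2^\ell B)$, and the two remaining half-lines. These partitions satisfy the assumptions of [7]. About $2^{\ell+1}$ of the cells meet $[-B,B]$.

**Theorem 2** *Let $g$ be the strategy (1) with dyadic partitions, with $0<c<2B^2$, and with a positive prior such that*

$$\ln(1/q_{1,\ell})=o(2^\ell)\qquad(\ell\to\infty). \tag{3}$$

*There is a stationary ergodic process with values in $[-B,B]$ for which*

$$\limsup_{n\to\infty}L_n(g)\ge L^*+\delta B^2\quad\text{almost surely},$$

*and $\limsup_n\mathbf EL_n(g)\ge L^*+\delta B^2/8$. The number $\delta>0$ depends only on $c/B^2$.*

From now on $B=1$, which is no loss by scaling.

The plan is as follows. The process contains fair coin tosses, each preceded by a number whose digits decide at which resolutions the toss is pooled with earlier ones. An adaptive choice of digits makes the estimate at some resolution see a lucky sample. When $c<2$, this estimate outweighs all the others involved in the search, and the mixture follows it on the next tosses. The search is a version of the bisection showing that thresholds cannot be learned on-line, see Littlestone [13]. It must be repeated many times with the same estimates, so we also need a cheap way to equalize their weights again.

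**Constants.** Let

$$\varphi(d)=\tfrac{1+d}2\ln(1+d)+\tfrac{1-d}2\ln(1-d)=d^2/2+O(d^4).$$

Since $c<2$, there is a negative power of two $d\le1/2$ with $d^2>c\varphi(d)$. This is the only use of the assumption $c<2$.

For a large power of two $b$, let $p$ be the probability that $b$ independent fair signs have sum exactly $db$. The usual binomial estimate gives $e^{-b\varphi(d)}/(b+1)\le p\le e^{-b\varphi(d)}$. Let $m$ be the least power of two with $m\ge2/p$, so that $\ln m\le b\varphi(d)+\ln(4b+4)$. Fix $b$ so large that $m\ge8$ and

$$d^2b-4>c\ln(em). \tag{4}$$

The experiment has one free parameter, a large power of two $K$. Put

$$M=mK,\qquad\Lambda=bM,\qquad T=2\Lambda^3,\qquad s_0=\lceil\sqrt\Lambda\,\rceil .$$

**Levels.** Form a tree of binary words, starting from the empty word $\emptyset$. A word $\omega$ has the children $\omega0$ and $\omega1$ if it has length less than $M$ and fewer than $K$ ones. Otherwise it is a leaf.

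Assign intervals of integers $I_\omega$ to the words. For a leaf, $I_\omega$ is a single point. For any other word, $I_\omega$ consists, from left to right, of $I_{\omega1}$, an interval $C_\omega$ of $b$ points, and $I_{\omega0}$. A *territory* is a copy of $I_\emptyset$ followed by an interval $F$ of $\Lambda$ points.

Place $\Lambda^2$ territories side by side to fill $\{0,\ldots,N-1\}$, and call $0,1,\ldots,N$ the *levels*. The number of words is at most $(M+1)\sum_{i\le K}\binom Mi\le(M+1)(em)^K$. So (4) implies

$$(N+1)\,e^{-(d^2b-4)K/c}\to0\qquad(K\to\infty). \tag{5}$$

Let $\mathcal I$ be the family of all territories, all copies of the intervals $I_\omega$, and all singletons. Each level belongs to at most $M+3$ members of $\mathcal I$.

**The experiment.** There are $T$ trials. Their outcomes $Z_1,\ldots,Z_T$ are independent fair signs. Trial $t$ also has a *context* $z_t$ in a set of $A$ elements. We assume:

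(C) Given the outcomes, each $z_t$ is uniformly distributed, and the trials fall into fixed groups of size at most $\kappa$ whose context vectors are independent.

Trial $t$ receives a *mark* $u_t\in\{0,\ldots,N\}$, determined by $Z_1^{t-1}$ as follows.

- The first $s_0$ trials, called the opening, have mark $N$.
- Then come $\Lambda^2$ rounds of $\Lambda$ trials, one for each territory, from left to right. A round starts at the word $\emptyset$. At a word $\omega$ that is not a leaf, the next $b$ trials form a *batch* and receive the marks in $C_\omega$ in increasing order. The batch *succeeds* if its outcomes have sum $db$. We move to $\omega1$ after a success and to $\omega0$ otherwise. Once a leaf is reached, the remaining trials of the round, called *fillers*, receive distinct marks in $F$ in increasing order.
- The last $T/2-s_0$ trials have mark $N$.

No mark other than $N$ is used twice.

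Level $x$ *sees* trial $t$ if $x\le u_t$. In that case its forecast $\hat Z_t(x)$ is the average outcome of the earlier trials with context $z_t$ that it has seen. If there are none, or if $x$ does not see trial $t$, the forecast is $0$. The *gain* of level $x$ before trial $t$ is

$$\Gamma_t(x)=\sum_{s<t}\big[1-(Z_s-\hat Z_s(x))^2\big],$$

and its final gain is $\Gamma(x)=\Gamma_{T+1}(x)$. Gains are computed, context by context, from the next lemma.

**Lemma 2** *Let $y_1,\ldots,y_a\in[-1,1]$ have running means $\bar y_i$, with $\bar y_0=0$, and let $\Gamma=\sum_{i\le a}[y_i^2-(y_i-\bar y_{i-1})^2]$. Then*

$$a\bar y_a^2-4(1+\ln a)\le\Gamma\le a\bar y_a^2 .$$

*If all $y_i$ are $\pm1$, then*

$$\Gamma=(a+1)\bar y_a^2-2-\sum_{i=2}^a\frac{1-\bar y_i^2}{i-1}. \tag{6}$$

**Proof.** With $e_i=y_i-\bar y_{i-1}$ we have $i\bar y_i^2-(i-1)\bar y_{i-1}^2=y_i^2-e_i^2+e_i^2/i$. Summing gives $\Gamma=a\bar y_a^2-\sum_i e_i^2/i$, and the bounds follow. For signs and $i\ge2$, the same identity gives $e_i^2/i=(1-\bar y_i^2)/(i-1)-\bar y_i^2+\bar y_{i-1}^2$. This yields (6). $\square$

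In the next lemma and its proof, $K\to\infty$ with $c,A,\kappa$ fixed. All $O$ and $o$ terms are deterministic and uniform over levels, trials, and contexts.

**Lemma 3** *Assume (C). For large $K$ the following hold.*

*(i) $\Gamma_t(x)\ge-4A(1+\ln T)$ for all $t$ and $x$.*

*(ii) With probability at least $1-T^{-3}$, at least $T/(2bm)$ trials are misleading. Here trial $t$ is called* misleading *if some level $x^*<N$ has $\Gamma_t(x^*)\ge(d^2b-1)K$, while every level $x$ with $\hat Z_t(x)<1/b$ has $\Gamma_t(x)\le K$.*

*(iii) There are coefficients $\gamma_I$, determined by the outcomes and contexts, such that*

$$\Gamma=\sum_{I\in\mathcal I}\gamma_I\mathbf 1_I\qquad\text{and}\qquad\mathbf E\sum_{I\in\mathcal I}|\gamma_I|=o(T).$$

**Proof.** Part (i) follows from Lemma 2.

*A regular event.* Consider the first $s$ trials seen by level $x$. Let $S$ be the sum of their outcomes. Let $a_z$ be the number of them with context $z$, and $S_z$ the sum of the outcomes of these. Call the experiment *regular* if:

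- for every $s$, any $s$ consecutive outcomes have a sum of absolute value at most $4\sqrt{s\ln T}$;
- for all $x,s,z$, both $|a_z-s/A|$ and $|S_z-S/A|$ are at most $4\sqrt{\kappa s\ln T}$;
- every round obtains its $K$ successes within $3M/4$ batches.

Given the outcomes, the levels see at most $T+1$ different sets of trials. So the first two conditions comprise $O(T^2)$ inequalities. Each fails with probability at most $2T^{-8}$ by Hoeffding's inequality, applied in the second condition to the groups of (C), given the outcomes. Since $3Mp/4\ge3K/2$, the third condition fails with probability at most $\Lambda^2e^{-K/12}$. Hence the experiment is regular with probability at least $1-T^{-3}$. Assume for now that it is regular.

*What a level sees.* Let $x<N$, and consider the round of its territory. If $x\in F$, put $\rho(x)=0$. Otherwise let $\omega$ be the last word visited with $x\in I_\omega$, and let $\rho(x)$ be the number of ones in $\omega$. Put $\rho(N)=0$.

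Level $x$ sees nothing of earlier rounds and everything after its own round. If $x\in F$, it sees a terminal part of the fillers and no batch of its round. Otherwise it sees all the fillers, and of the batches before $\omega$ it sees exactly the successful ones. If $\omega$ is not a leaf, it may see part of the batch at $\omega$. It then sees all later batches of the round if that batch fails, and none if it succeeds.

Thus every level sees, in this order, the opening, $\rho(x)$ successful batches, at most $b$ further trials, and a run of consecutive trials ending at $T$. By regularity,

$$a_z=\frac sA+O(\sqrt{s\ln T}),\qquad S_z=\frac{\sigma_x(s)}A+O(\sqrt{s\ln T}), \tag{7}$$

where

$$\sigma_x(s)=d\min\{(s-s_0)^+,\ b\rho(x)\}.$$

*Proof of (ii).* Every round has at least $\Lambda/4\ge K$ fillers. Let $t$ be one of the first $K$ fillers of a round. There are $\Lambda^2K=T/(2bm)$ such trials, and we show that each is misleading.

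A level $x>u_t$ has seen only the opening, so $\Gamma_t(x)\le s_0\le K$. A level $x\le u_t$ has seen some number $s\ge s_0$ of trials before $t$. Put $\sigma=\sigma_x(s)$, so that $\sigma\le\min(s,dbK)$. Since $s_0/\ln T\to\infty$, Lemma 2 and (7) give

$$\hat Z_t(x)=\frac\sigma s+o(1),\qquad\Gamma_t(x)=\sum_z\frac{S_z^2}{a_z}+O(\ln T)=\frac{\sigma^2}s+o(K).$$

If $\hat Z_t(x)<1/b$, it follows that $\Gamma_t(x)\le dK+o(K)\le K$.

Let $x^*$ be the level of the leaf just reached. It has $\sigma=dbK$ and $s\le s_0+bK+K$. Hence

$$\Gamma_t(x^*)\ge\frac{d^2b^2}{b+1}K-o(K)\ge(d^2b-1)K .$$

*Proof of (iii).* Every level sees at least $T/2$ trials. By (7), its final count in each context is of order $T$, and its final sum there is $O(\sqrt{T\ln T})$. Thus $\Gamma(x)=O(\ln T)$ by Lemma 2. We claim that

$$\Gamma(x)-\Gamma(x')=o(1)\quad\text{if $x,x'$ lie in one territory and }|\rho(x)-\rho(x')|\le1. \tag{8}$$

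Fix a context. Let $\bar y_i$ and $\bar y_i'$ be the running means of the outcomes that $x$ and $x'$ see in it, and compare the two expressions (6).

The two levels see the same trials outside one round. So their final counts, and their final sums, differ by at most $\Lambda$. The first terms of (6) therefore differ by $O(\Lambda\sqrt{\ln T/T})=o(1)$, and the summands present for only one level contribute $O(\Lambda/T)$.

For $i\le s_0/(2A)$ we have $\bar y_i=\bar y'_i$, because these outcomes belong to the opening. For larger $i$, suppose the $i$th trial that $x$ sees in this context is the $s$th that it sees altogether. Then (7) gives $s=Ai+O(\sqrt{i\ln T})$. As $\sigma_x$ is 1-Lipschitz,

$$\bar y_i=\frac{\sigma_x(Ai)}{Ai}+O\big(\sqrt{\ln T/i}\big).$$

The same holds for $x'$, and $|\sigma_x-\sigma_{x'}|\le b$. The remaining summands therefore differ in total by

$$O\Big(\sqrt{\ln T}\sum_{i>s_0/(2A)}i^{-3/2}\Big)=O\big(\sqrt{\ln T/s_0}\big)=o(1).$$

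This proves (8).

Now take a territory $J_0$. Let $J_1\supset\cdots\supset J_r$ be the intervals $I_\omega$ visited in its round, and put $J_{r+1}=\emptyset$. Let $x_i$ be the least point of the shell $J_i\setminus J_{i+1}$. Then

$$\Gamma\mathbf 1_{J_0}=\Gamma(x_0)\mathbf 1_{J_0}+\sum_{i=1}^r\big(\Gamma(x_i)-\Gamma(x_{i-1})\big)\mathbf 1_{J_i}+\sum_{i=0}^r\big(\Gamma-\Gamma(x_i)\big)\mathbf 1_{J_i\setminus J_{i+1}} .$$

The outer shell consists of $\Lambda$ singletons, and the inner shell of one. Every other shell consists of $b$ singletons and the interval of an unvisited child. No mark in that interval was used, so $\Gamma$ is constant on it. The right side is thus a combination of $O(\Lambda)$ indicators of members of $\mathcal I$.

The function $\rho$ is constant on each shell and changes by at most one between consecutive shells. So the first coefficient is $O(\ln T)$, and all others are $o(1)$ by (8). Summing over the territories and adding $\Gamma(N)\mathbf 1_{\{N\}}$ gives $\sum_I|\gamma_I|=o(\Lambda^3)=o(T)$.

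For an irregular experiment the same representation is valid, with $O(T)$ coefficients of size $O(T)$. This contributes $O(1/T)$ to the expectation. $\square$

## 4 Construction of the process

We run the experiment on infinitely many time scales, called *stages*, each using its own block of binary digits. The stages are timed by an adding machine, a device used for other counterexamples by Györfi, Morvai, and Yakowitz [8]. Put $\tau=1/m$.

**Parameters.** Start with $n_0=1$ and $f_1=3$. At stage $j\ge1$, put $P_j=4n_{j-1}$ and choose, in this order:

1. a value $K_j$ of $K$, with corresponding $T_j,N_j,\mathcal I_j$, such that $P_j$ divides $T_j$;
2. a multiple $n_j=2^{D_j}$ of $8T_j$;
3. an integer $f_{j+1}\ge\ell_j+N_j+2$, where $\ell_j=f_j+D_j+1$.

Each will be taken sufficiently large in terms of the preceding choices.

*Field $j$* of a number in $(0,1)$ consists of its binary digits in positions $f_j+1,\ldots,\ell_j+N_j$. It is divided into a *header* of $D_j$ digits, a *flag* in position $\ell_j$, and a *body* of $N_j$ digits. A body codes the mark $u<N_j$ by a single $1$ in its $(u+1)$st place, and codes the mark $N_j$ by zeros only. Hence its first $x$ digits vanish exactly when $x\le u$.

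**Beats.** The process is a concatenation of triples, called *beats*, indexed by $i\in\mathbb Z$. It is built from the following independent random elements:

- a uniformly distributed 2-adic integer $\theta$;
- an offset $\upsilon$, uniform on $\{-1,0,1\}$;
- for each beat $i$, three fair signs $\xi_i,\xi_i',Z_i$ and an infinite string of fair bits.

Beat $i$ occupies the times $3i+\upsilon$, $3i+\upsilon+1$, $3i+\upsilon+2$. Its three terms are a *clock*, a *label*, and an *outcome*. The beat is *free* if $\theta+i$ is odd. It is a *$j$-beat* if $\theta+i\equiv P_j/2\pmod{P_j}$. All remaining beats are *blank*.

The clock has sign $\xi_i$. The binary digits of its absolute value are $010$, followed by the digits of $\theta+i$, least significant first.

The label has sign $\xi_i'$. The digits of its absolute value begin with $011$ in a free beat and with $100$ otherwise. A later digit outside the fields equals the parity of its position. In a beat that is not free, field $j$ is zero unless the beat is a $j$-beat.

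Almost surely no clock or label is a dyadic rational. Two of them therefore share a cell of $\mathcal P_\ell$ exactly when they have the same sign and the same first $\ell$ digits.

The outcome is $Z_i$ in a free beat and $0$ in a blank beat. It remains to define field $j$ of the free beats, and field $j$ and the outcome of the $j$-beats. We do so by induction on $j$, and drop the index from $P,K,T,N,\mathcal I,n,D$.

**Free beats at stage $j$.** Divide the beats into *cycles* of length $n$, starting where $n$ divides $\theta+i$. Divide each cycle into *periods* of length $2T$. The *key* of a cycle is the part of the bit string of its first beat that lies in the positions of field $j$.

The $T$ free beats of a period are the trials of an experiment. The context of a trial is the sign of its label together with fields $1,\ldots,j-1$. This defines marks and coefficients $\gamma_I$ for every period.

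Some periods will be declared *active*. Field $j$ of a free beat is the digitwise sum modulo 2 of the key and the following string. Outside active periods, the string is zero. In an active period, its header is the positive serial number of the period within the cycle, its flag is $0$, and its body codes the mark of the trial.

**The $j$-beats.** These are used in two ways.

A *hint* is a single $j$-beat $i$ with header $1$, zero body, flag $(1+Z_i)/2$, and outcome $Z_i$.

An *attempt* with parameters $u\in\{0,\ldots,N-1\}$ and $\phi\in\{0,1\}$ occupies two successive $j$-beats. Both have flag $\phi$ and the same header, namely the least integer $\ge2$ not yet used for an attempt in the cycle. The first has mark $N$ and outcome $\tau$. The second has mark $u$ and outcome $\phi\tau$. If the two labels have the same sign, the attempt is *effective*, and its *effect* is the function

$$x\mapsto(2\phi-1)\tau^2\,\mathbf 1_{\{x\le u\}}$$

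on the levels. Every $j$-beat not used in an attempt is a hint.

**The schedule.** Put $\tilde q_x=q_{1,\ell_j+x}$ for $x<N$, and $\tilde q_N=\sum_{\ell\ge\ell_j+N}q_{1,\ell}$. We keep a *balance* $\beta_I$ for each $I\in\mathcal I$. At the start of a cycle, $\beta_{\{x\}}=c\ln\tilde q_x$ and all other balances are zero. The first half of the cycle has no active periods and no attempts.

A period in the second half is active if at its start $|\beta_I|<\tau^2$ for all $I$. An active period contains no attempts. At its end, its coefficients $\gamma_I$ are added to the balances.

In the other periods of the second half, the $j$-beats perform *corrections*, one after another, as long as some $|\beta_I|\ge\tau^2$. Take the first such $I$ in a fixed order. Since $I$ is an interval, $-\operatorname{sgn}(\beta_I)\tau^2\mathbf 1_I$ is, up to a constant, a sum of at most two effects. Repeat each of the corresponding attempts until it is effective, continuing into the next period if necessary. Then move $\beta_I$ toward zero by $\tau^2$. A correction that is unfinished at the end of the cycle is abandoned.

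This completes the definition of $\{Y_t\}$.

**Lemma 4** *The process is stationary and ergodic, and $\mu_t=0$ at the outcome time of every free beat. Given $\theta$ and $\upsilon$, the experiment of every period of stage $j$ satisfies (C), with $\kappa=n_{j-1}$ and with $A$ determined by the earlier stages.*

**Proof.** The sequence of beats is a factor of the product of the ergodic rotation $\theta\mapsto\theta+1$ and a Bernoulli shift. This product is ergodic. Concatenating the triples with a uniform offset gives a stationary ergodic process.

Time $t$ is the outcome time of a free beat exactly when $3/8<|Y_{t-1}|<1/2$. The outcome is then a fair sign independent of all earlier terms, so $\mu_t=0$.

For (C), condition also on the outcomes of the free beats. The string added to a key of stage $r$ is then a function of label signs and of keys of stages below $r$, all from the same cycle of stage $r$. Given all label signs and all keys of stages below $r$, fields $1,\ldots,r-1$ of a free beat are therefore fixed, while field $r$ is uniform. So each context is uniform. The contexts within a cycle of stage $j-1$ depend only on the random elements of that cycle. Different such cycles are therefore independent. For $j=1$ the contexts are just independent signs. $\square$

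**Proof of Theorem 2.** Let $E_j$ be the event that $\theta\bmod n_j$ lies in $[n_j/8,n_j/4)$. These events depend on disjoint triples of digits of $\theta$. They are thus independent, each of probability $1/8$. We choose the parameters so that, given $\theta\in E_j$ and $\upsilon$, with probability at least $1-2^{-j}$,

$$\frac1{3n_j}\sum_{t=1}^{3n_j}(g_t-\mu_t)^2\ge\delta:=\frac1{480\,b^3m}. \tag{9}$$

By the two Borel–Cantelli lemmas, (9) then holds infinitely often almost surely, and Lemma 1 gives the first assertion. The second follows from $\mathbf EL_n(g)=L^*+\mathbf E\,n^{-1}\sum_{t\le n}(g_t-\mu_t)^2$.

Fix $j$, $\theta\in E_j$, and $\upsilon$. The *window* runs from time $1$ to the end of the cycle containing beat $0$. It has fewer than $3n$ terms and uses a single key of stage $j$. It contains no $r$-beat with $r>j$, since such a beat starts a cycle.

For $\ell\ge\ell_j$, each clock in the window is alone in its cell of $\mathcal P_\ell$. The four outcome values $-1,0,\tau,1$ lie in separate cells, which contain no labels.

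We divide the elementary predictors into three classes:

- *main*: $k=1$ and $\ell_j\le\ell\le f_{j+1}$;
- *rival*: all others with $\ell\le f_{j+1}$;
- *remote*: $\ell>f_{j+1}$.

All partitions with $\ell_j+N\le\ell\le f_{j+1}$ group the terms of the window in the same way. For each $k$, they therefore give the same forecasts.

*Step 1: there are many misleading trials.* Let $\Xi$ be the number of $j$-beats of the cycle spent on attempts. Each completed correction lowers $\sum_I|\beta_I|$ by $\tau^2$, and a correction is begun only if this sum is at least $\tau^2$. A correction needs at most two effective attempts. An attempt takes two beats, and is effective with conditional probability $1/2$ given the past. The second half of the cycle has $n/(4T)$ periods, so

$$\mathbf E\,\Xi\le\frac8{\tau^2}\Big(c\sum_{x=0}^N\ln\frac1{\tilde q_x}+\frac n{4T}\,\mathbf E\sum_I|\gamma_I|\Big). \tag{10}$$

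Here we have bounded the sum over active periods by the sum over all these periods.

By Lemma 3(iii), the second term is an arbitrarily small multiple of $n$ if $K$ is large. Once $K$ is fixed, $2^{\ell_j+N}$ is a constant multiple of $n$. So (3) gives

$$\ln(1/\tilde q_{\min})=o(n)\qquad(D\to\infty), \tag{11}$$

where $\tilde q_{\min}=\min_x\tilde q_x$. The first term of (10) is therefore $o(n)$.

Take $K$ large and then $D$ large. By Markov's inequality and Lemma 3(ii), with probability at least $1-2^{-j-1}$ both of the following hold:

- $\Xi\le n/(100P)$;
- at most $n/(20T)$ periods of the second half have fewer than $T/(2bm)$ misleading trials.

Assume that they do. A period contains $2T/P$ $j$-beats, so at most $n/(200T)$ periods spend all of them on attempts. Every other inactive period of the second half is followed by an active period or ends the cycle. For large $n$ there are thus at least $n/(10T)$ active periods. Hence

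$$\text{the active periods contain at least }\frac n{40\,bm}\text{ misleading trials.} \tag{12}$$

Put $\epsilon=1/(12b)$. In view of (5), we may also require of $K$ that

$$(N+1)e^{-(d^2b-4)K/c}\le\epsilon,\qquad\frac{A(1+\ln T)}T\le\frac1{100P}. \tag{13}$$

*Step 2: the main predictors.* For each level $x$, put

$$W_t(x)=\tilde q_x\exp\big(-(t-1)L_{t-1}(h^{(1,\ell_j+x)})/c\big).$$

For $x<N$ this is the weight of $h^{(1,\ell_j+x)}$. The total weight of the remaining main predictors is at most $W_t(N)$. The main predictors differ only in how much of the body they read. They can therefore disagree only at two kinds of times.

The first is the outcome time of a trial $s$ in an active period. Its label can share a cell only with labels of trials that have the same period and context. If $x\le u_s$, the matches at resolution $\ell_j+x$ are the earlier such trials seen by $x$. If $x>u_s$, there is no match, since the mark is new. So $h^{(1,\ell_j+x)}$ forecasts $\hat Z_s(x)$.

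The second is the last outcome of an effective attempt. There the levels $x\le u$ forecast $\tau$ and the others forecast $0$. Up to a constant, this adds the effect of the attempt to $c\ln W_t$.

No correction is pending during an active period. Consequently, at the outcome time $t$ of its trial $s$,

$$c\ln W_t(x)=C_t+\sum_I\beta_I\mathbf 1_I(x)+\Gamma_s(x),$$

where $C_t$ does not depend on $x$. The middle term has absolute value at most $(M+3)\tau^2\le K$.

Suppose the trial is misleading, with $x^*$ as in Lemma 3(ii). Every level whose forecast is below $1/b$ then satisfies $W_t(x)\le e^{-(d^2b-4)K/c}\,W_t(x^*)$. By (13), the main predictors with forecast below $1/b$ have total weight at most $\epsilon W_t(x^*)$.

*Step 3: the rivals.* In this step $K$ is fixed and $D\to\infty$. Call a time in the window *fair* if it carries a clock, a label, the outcome of a free beat, or the outcome of a hint of stage $j$. Let $Q_t$ be the sum of $Y_s^2$ over the fair times $s<t$.

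We first bound the cumulative loss of a main predictor before a time $t$ in the second half of the cycle.

- At label times it forecasts $0$, because the preceding clock has no match.
- At clock times, and at outcomes of free beats outside active periods, it uses running means in at most $4+A$ cells. By Lemma 2, its loss there exceeds the corresponding part of $Q_t$ by $O(\ln n)$ at most.
- At trials of active periods, the excess is at most $n/(100P)$, by Lemma 3(i) and (13).
- In blank beats, in $r$-beats with $r<j$, and in hints of stage $j$, the cell of the label determines the outcome. There are $O(1)$ such cells, so the total loss on these outcomes is $O(1)$.
- On the outcomes of attempts of stage $j$, the loss is at most $\tau^2\Xi\le n/(100P)$.

The second quarter of the cycle lies in the window and contains $n/(4P)$ hints of stage $j$. Each of their outcomes contributes $1$ to $Q_t$. So for large $n$ the cumulative loss is at most $Q_t-n/(5P)$, and

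$$W_t(x)\ge\tilde q_{\min}\exp\Big(-\frac{Q_t}c+\frac n{5Pc}\Big). \tag{14}$$

Now let $h$ be a rival. Its forecast of the outcome $Z_i$ of a hint of stage $j$ does not depend on $Z_i$. Indeed, if $k\ge2$ and $\ell\ge\ell_j$, the string to be matched contains a clock, so the forecast is $0$. If $\ell<\ell_j$, the cell of the label does not depend on the flag. Nor is the label itself among the values averaged, since it and the preceding clock lie in different cells of $\mathcal P_1$.

At every fair time $s$, therefore, the sign of $Y_s$ remains a fair sign given the earlier beats, $|Y_s|$, and $h_s$. The sums of $h_sY_s$ over fair times, accumulated beat by beat, form a martingale with increments bounded by $3$.

Rivals with $k\ge3n$ forecast $0$ throughout the window. So it suffices to consider the rivals with $k\le3n$ and $\ell\le\ell_j+N$, of which there are $O(n\ln n)$. Apply Azuma's inequality and a union bound over these rivals and over $t$. For large $D$, with probability at least $1-2^{-j-1}$, all rivals satisfy

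$$(t-1)L_{t-1}(h)\ \ge\ Q_t-2\sum_{\text{fair }s<t}h_sY_s\ \ge\ Q_t-n^{2/3}$$

throughout the window. Their total weight is then at most $\exp((n^{2/3}-Q_t)/c)$. By (11) and (14), for large $D$ this is at most $\epsilon W_t(x^*)$ at the times considered in Step 2.

None of the requirements on $K$ and $D$ involves the later parameters, and we now fix both.

*Step 4: the remote predictors.* Each loss is at most $4$, so $W_t(x^*)\ge\tilde q_{\min}e^{-12n/c}$ in the window. Choose $f_{j+1}$ so large that

$$\sum_{k\ge1}\ \sum_{\ell>f_{j+1}}q_{k,\ell}\le\epsilon\,\tilde q_{\min}e^{-12n/c}.$$

Then the remote predictors have total weight at most $\epsilon W_t(x^*)$.

*Conclusion.* With probability at least $1-2^{-j}$, the events of Steps 1 and 3 both occur. Let $t$ be the outcome time of a misleading trial in an active period. By Steps 2–4, the predictors with forecast below $1/b$ have normalized weight at most $3\epsilon=1/(4b)$. All forecasts are at least $-1$, so

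$$g_t\ge\frac1b\Big(1-\frac1{4b}\Big)-\frac1{4b}\ge\frac1{2b}.$$

By Lemma 4, $\mu_t=0$. By (12), at least $n/(40bm)$ such times precede $3n$. This proves (9), and with it the theorem. $\square$

Combining Corollary 1 and Theorem 2 gives the threshold.

**Corollary 2** *For dyadic partitions and any positive prior satisfying (3), the strategy (1) is universal if and only if $c\ge2B^2$.*

**Remark.** THE ROLE OF THE PRIOR. Condition (3) holds for the prior $q_{k,\ell}\propto k^{-2}\ell^{-2}$ recommended in [7], for $q_{k,\ell}=2^{-k-\ell}$, and even when $q_{1,\ell}$ decays like $\exp(-2^\ell/\ell)$. It places no restriction on the weights with $k\ge2$. Within this class, neither the threshold nor $\delta$ depends on the prior. The reason is that the number $N$ of levels is fixed before the horizon $n$ is chosen, and the same estimates are used again and again. By Lemma 3(iii), equalizing their weights takes a vanishing fraction of the time.

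**Remark.** WHAT IS NOT COVERED. Theorem 2 bounds an upper limit, and we have not tried to optimize $\delta$. Condition (3) enters only through (11). We do not know whether some prior violating it, or some other sequence of partitions, makes the strategy universal at a temperature below $2B^2$.
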